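\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pre}{\mathbf{P}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}

\begin{abstract}
Zhong, Zamani, and Caccamo proved that a backward set iteration on the product of a disturbed linear system and a deterministic Streett automaton converges, in Hausdorff distance, to the maximal hybrid controlled invariant (HCI) set. We give a short proof of this theorem, assuming only that the input set and the safe set are compact. The proof shows that the limit points of the iterates form an HCI set. Unlike the classical argument, it does not need the iterates to be closed or nested. We then bound the stopping times of their two approximation schemes by counting cells. Finally, we show by an example that one of these schemes can return a non-invariant set when the safe set is not convex, and we repair it.
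\end{abstract}

\title[Convergence to the Maximal HCI Set]{Convergence to the Maximal Hybrid Controlled Invariant Set under Compact Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
One way to enforce an $\omega$-regular property on a control system is to run an automaton for the property alongside the system, and to keep the pair inside a suitable safe set. For linear systems with bounded disturbances, Zhong, Zamani, and Caccamo~\cite{ZZC} reduce this task to finding hybrid controlled invariant (HCI) sets. Their method rests on a convergence theorem~\cite[Theorem 3.11]{ZZC}: for polytopic input and disturbance sets and a compact, piecewise polytopic safe set, the backward iterates of the safe set converge to the maximal HCI set. The purpose of this paper is to simplify the proof of that theorem.

\subsection{Related Works}
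The iteration and its convergence on $\R^n$ are due to Bertsekas~\cite{Ber}; see also~\cite{BM}, and~\cite{CQS} for related algorithms for games. Besides the easy fact that every iterate contains the maximal invariant set, the classical proof has three parts:
\begin{enumerate}
\item[(a)] an induction showing that the iterates, or the associated sets of state--input pairs, are compact;
\item[(b)] an argument with nested sets showing that the intersection of the iterates is invariant;
\item[(c)] the convergence of nested compact sets to their intersection.
\end{enumerate}
The proof in~\cite{ZZC} follows this plan. Part (a) is its Lemma A.1. Part (b) uses its Lemma A.2, which interchanges a projection with an infinite intersection, and the proof also calls on a result about stationary controllers. The shortest versions known to us treat special cases: finitely many inputs and no disturbance~\cite[Propositions 1 and 3]{LL}, or no input at all~\cite[Theorem 2]{WA}. For a continuum of inputs, part (b) relies on part (a).

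Our argument uses the outer limit of a sequence of sets~\cite[Chapter 4]{RW}. The idea that an outer limit inherits invariance comes from viability theory, where it gives stability of viability domains~\cite{Aub} and convergence of discretizations~\cite{SP}. We apply it to the backward iterates themselves.

The finitely terminating schemes of~\cite{ZZC} adapt those of Rungger and Tabuada~\cite{RT}. A priori iteration bounds for the related computation of contractive sets appear in~\cite{SC}.

\subsection{Contribution}
We prove~\cite[Theorem 3.11]{ZZC} for any compact input set, any compact safe set, and an arbitrary disturbance set (Theorem~\ref{thm:main}). The only tool is the Bolzano--Weierstrass theorem. Compared with the classical proof, part (a) disappears, part (b) becomes the extraction of one convergent sequence of inputs, and part (c) follows at once from the definition of the outer limit. No projections or controllers occur. Since closedness and nestedness of the iterates are never used, the same proof covers outer rounding errors that tend to zero (Corollary~\ref{cor:inexact}).

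For completeness, we also treat the approximation results of~\cite{ZZC} under the same compactness assumption. A counting argument gives termination with an explicit bound (Lemma~\ref{lem:count}). For controllable systems, we recover Theorems 4.6, 4.7, and 4.10 of~\cite{ZZC}; apart from termination, these proofs follow~\cite{RT}. The invariance claim of~\cite[Theorem 4.9]{ZZC} is false as stated. We give a counterexample and prove a corrected version (Theorem~\ref{thm:exp}).

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the convergence theorem, Section~\ref{sec:approx} deals with the approximations, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendix. The proof of the main theorem, in Appendix~\ref{app:main}, depends only on the definitions in Section~\ref{sec:pre}.

\section{Notations and Preliminaries}\label{sec:pre}
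\subsection{Notations}
We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\B^n$ for the closed unit ball of this norm in $\R^n$. For subsets $C,V$ of a Euclidean space, $C+V$ is the Minkowski sum and $C-V:=\{c \mid c+V\subseteq C\}$.

\subsection{Product System}
Consider a system with state set $X\subseteq\R^n$ and dynamics
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad u(k)\in U\subseteq\R^m,\quad w(k)\in W\subseteq\R^n .
\end{equation}
Let $\mathcal A=(Q,q_0,\Pi,\delta,\mathrm{Acc})$ be a deterministic Streett automaton, and let $L:X\to\Pi$ be a labeling function. We use only two properties of $\mathcal A$: the set $Q$ is finite, and each $(q,\sigma)\in Q\times\Pi$ has a unique $q'$ with $(q,\sigma,q')\in\delta$.

\begin{definition}[Product system~\cite{ZZC}]
The product has the state set
\[
\ul X:=\{(q,q',x)\in Q\times Q\times X\mid (q,L(x),q')\in\delta\}.
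\]
Its transition map is $\ul f((q,q',x),u,w):=(q',q'',x')$, where $x'=Ax+Bu+w$ and $(q',L(x'),q'')\in\delta$.
\end{definition}

We say that $u$ \emph{steers} $\ul x=(q,q',x)$ \emph{into} $\ul I\subseteq\ul X$ if $\ul f(\ul x,u,w)\in\ul I$ for all $w\in W$. A successor outside $X$ counts as lying outside $\ul I$. A point of $\ul X$ is determined by its first and last components, so this condition is equivalent to
\begin{equation}\label{eq:steer}
\forall w\in W\ \ \exists q''\in Q:\quad (q',q'',Ax+Bu+w)\in\ul I .
\end{equation}

For $\ul I,\ul J\subseteq\ul X$ and $V\subseteq\R^n$, define
\begin{align*}
\ul I(q,q')&:=\{x\mid(q,q',x)\in\ul I\},\\
\ul I\oplus V&:=\{(q,q',x+v)\mid (q,q',x)\in\ul I,\ v\in V\}\cap\ul X,\\
\mathsf d_H(\ul I,\ul J)&:=\inf\{\varepsilon\ge0\mid \ul I\subseteq\ul J\oplus\varepsilon\B^n,\ \ul J\subseteq\ul I\oplus\varepsilon\B^n\}.
\end{align*}
The last quantity is the Hausdorff distance of~\cite[Definition 3.2]{ZZC}. Limits are taken in $Q\times Q\times\R^n$ with $Q$ discrete, so the first two components of a convergent sequence are eventually constant.

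\begin{example}[Running example]
Let $X=\R$, $A=1/2$, $B=1$, $U=[-4,4]$, and $W=[-1,1]$. The state is required to remain in $D:=[-24,5]\cup[7,24]$. The automaton stays in $q_0$ while $x\in D$ and otherwise moves to a rejecting sink $q_1$. The map $\ul f$ is discontinuous, since $q''$ jumps when the successor of $x$ crosses the boundary of $D$. This is why we work with~\eqref{eq:steer}.
\end{example}

\subsection{Problem Formulation}
Fix a \emph{safe set} $\ul K\subseteq\ul X$. In~\cite{ZZC} it is written $\ul X\setminus\ul E$ and is derived from the acceptance condition. Its origin plays no role here.

\begin{definition}[HCI set~\cite{ZZC}]
For $\ul I\subseteq\ul X$, let $\Pre(\ul I)$ be the set of points of $\ul X$ that some $u\in U$ steers into $\ul I$. We call $\ul I$ an \emph{HCI set} if $\ul I\subseteq\ul K\cap\Pre(\ul I)$.
\end{definition}

The operator $\Pre$ is monotone, so the union of all HCI sets is an HCI set. It is the \emph{maximal HCI set}, denoted by $\ul I^*$.

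\begin{problem}
Show that $\ul I^*$ is the Hausdorff limit of the iteration
\begin{equation}\label{eq:iter}
\ul I_0=\ul K,\qquad \ul I_{i+1}=\ul K\cap\Pre(\ul I_i).
\end{equation}
\end{problem}

\section{Convergence to the Maximal HCI Set}\label{sec:main}
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{as:compact}
The set $U$ and all the sets $\ul K(q,q')$, $q,q'\in Q$, are compact.
\end{assumption}

Since $Q$ is finite, $\ul K$ is then compact. Assumption 3.10 of~\cite{ZZC} is stronger: it also asks that $U$ and $W$ be polytopes and that each $\ul K(q,q')$ be a finite union of polytopes. Hence the next result contains~\cite[Theorem 3.11]{ZZC}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:compact} hold, and let $(\ul I_i)$ be given by~\eqref{eq:iter}. For every $\varepsilon>0$ and all sufficiently large $i$,
\begin{equation}\label{eq:sandwich}
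\ul I^*\subseteq\ul I_i\subseteq\ul I^*\oplus\varepsilon\B^n .
\end{equation}
In particular, $\mathsf d_H(\ul I_i,\ul I^*)\to0$, and if $\ul I^*$ is empty, then $\ul I_i$ is empty for all large $i$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The idea is to replace the intersection of the iterates by the set of their limit points. This set is designed to contain the limits that arise in the proof, so one never has to check that a limit remains in an individual iterate. As a result, the argument also applies to sequences that are neither closed nor nested.

\begin{corollary}\label{cor:inexact}
Let Assumption~\ref{as:compact} hold, and let $\eta_i\ge0$ tend to zero. Then~\eqref{eq:sandwich} holds, for every $\varepsilon>0$ and all large $i$, for any subsets $\ul I_i$ of $\ul K$ with $\ul I_0=\ul K$ and
\[
\ul K\cap\Pre(\ul I_i)\subseteq\ul I_{i+1}\subseteq\big(\ul K\cap\Pre(\ul I_i)\big)\oplus\eta_i\B^n .
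\]
\end{corollary}

\begin{remark}
Algorithm 1 of~\cite{ZZC} computes the predecessors of each set $\ul I_i(q',q'')$ separately, which amounts to choosing $q''$ in~\eqref{eq:steer} independently of $w$. For a nonempty convex $W$, this yields the same iterates. Indeed, for fixed $q'$ the sets $\ul K(q',q'')$ are disjoint and compact. If the connected set $Ax+Bu+W$ lies in their union, it lies in one of them.
\end{remark}

\section{Approximation of Maximal HCI Sets}\label{sec:approx}
Both schemes in~\cite{ZZC} run~\eqref{eq:iter} with the triple $(\ul K,U,W)$ replaced by a modified one. We speak of the iterates and the HCI sets \emph{of} such a triple; without this qualifier, HCI sets refer to $(\ul K,U,W)$. For any triple, the iterates decrease, because $\ul I_1\subseteq\ul I_0$ and $\Pre$ is monotone. For $\rho>0$, put
\[
\ul K_{-\rho}:=\{(q,q',x)\mid x+\rho\B^n\subseteq\ul K(q,q')\},
\]
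and let $\ul I^*_\rho$ be the maximal HCI set of $(\ul K_{-\rho},U-\rho\B^m,W)$. This is the benchmark used in the proofs of~\cite[Theorems 4.7 and 4.10]{ZZC}.

In~\cite{RT,ZZC}, termination is deduced from convergence. It can also be obtained by counting. A \emph{$\gamma$-cell} is a set $\{q\}\times\{q'\}\times C$, where $C$ is a closed axis-parallel cube of side $\gamma>0$. Let $M(\gamma)<\infty$ be the least number of $\gamma$-cells that cover $\ul K$.

\begin{lemma}\label{lem:count}
Let $\ul K\supseteq\ul I_0\supseteq\ul I_1\supseteq\cdots$, let $\gamma>0$, and let $d\ge1$ be an integer. Then $\ul I_i\subseteq\ul I_{i+d}\oplus\gamma\B^n$ for some $i\le dM(\gamma)$.
\end{lemma}

This bound is independent of the dynamics, but in general it is exponential in $n$. The proofs for this section are in Appendix~\ref{app:approx}.

\subsection{Contraction-based Approximation}
Given $\varepsilon_x,\varepsilon_u>0$, the null-controllable sets $\Nc_j=\Nc_j(\varepsilon_x,\varepsilon_u)$ of~\cite{RT,ZZC} are
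\[
\Nc_0:=\{0\},\qquad
\Nc_{j+1}:=\{v\in\varepsilon_x\B^n\mid\exists u\in\varepsilon_u\B^m:\ Av+Bu\in\Nc_j\}.
\]
They satisfy $0\in\Nc_j\subseteq\varepsilon_x\B^n$. The next fact is~\cite[Lemma 2]{RT}; we include its proof.

\begin{lemma}\label{lem:null}
If $(A,B)$ is controllable, there is $c>0$ such that $\gamma\B^n\subseteq\Nc_n(\varepsilon_x,\varepsilon_u)$ whenever $\gamma>0$ and $\varepsilon_x,\varepsilon_u\ge c\gamma$.
\end{lemma}

\begin{theorem}\label{thm:con}
Let Assumption~\ref{as:compact} hold. Suppose that $\gamma,\varepsilon_x,\varepsilon_u>0$ and $d\ge1$ satisfy $\gamma\B^n\subseteq\Nc_d(\varepsilon_x,\varepsilon_u)$. Let $(\ul I_i)$ be the iterates of $(\ul K_{-\varepsilon_x},U-\varepsilon_u\B^m,W)$. Then $\ul I_i\subseteq\ul I_{i+d}\oplus\gamma\B^n$ for some $i\le dM(\gamma)$. For every $i$ satisfying this inclusion,
\[
\ul R:=\bigcup_{j=1}^d\big(\ul I_{i+j}\oplus\Nc_j\big)
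\]
is an HCI set, and $\ul I^*_\rho\subseteq\ul R$ whenever $\rho\ge\max\{\varepsilon_x,\varepsilon_u\}$.
\end{theorem}

For controllable $(A,B)$, Lemma~\ref{lem:null} provides such parameters with $\varepsilon_x$ and $\varepsilon_u$ proportional to $\gamma$. This gives~\cite[Theorems 4.6 and 4.7]{ZZC}.

\subsection{Expansion-based Approximation}
Now let $(\ul I_i)$ be the iterates of $(\ul K,U,W+\varepsilon\B^n)$. Theorem 4.9 of~\cite{ZZC} asserts that $\ul I_{i+1}$ is an HCI set when $i$ is the first index with $\ul I_i\subseteq\ul I_{i+1}\oplus\varepsilon\B^n$. The running example, which is controllable and has polytopic data, refutes this.

\addtocounter{example}{-1}
\begin{example}[continued]
Take $\ul K=\{q_0\}\times\{q_0\}\times D$, identify it with $D$, and let $\varepsilon=4$. Then $W+\varepsilon\B^1=[-5,5]$ and $D-[-5,5]=[-19,0]\cup[12,19]$. Thus a point $x\in D$ belongs to $\ul I_1$ exactly when $x/2\in[-23,4]\cup[8,23]$, that is,
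\[
\ul I_1=D\setminus(8,16).
\]
Every point of $(8,16)$ is within distance $4$ of $8$ or $16$, so the scheme stops at $i=0$ and returns $\ul I_1$. However, the successors of $24\in\ul I_1$ form the interval $[11+u,13+u]$, which meets $(8,16)$ for every $u\in[-4,4]$. Hence $\ul I_1$ is not an HCI set.
\end{example}

The proof in~\cite{ZZC} cancels $\varepsilon\B^n$ from both sides of an inclusion, a step that is valid for closed convex sets but not in general. The same step occurs in the proof of~\cite[Theorem 2]{RT}. The remedy is to return $\ul I_i$ in place of $\ul I_{i+1}$ and to scale the stopping tolerance by $|A|$. Lipschitz margins of this kind are also used in~\cite{LL}.

\begin{theorem}\label{thm:exp}
Let Assumption~\ref{as:compact} hold, let $\varepsilon>0$, and let $(\ul I_i)$ be the iterates of $(\ul K,U,W+\varepsilon\B^n)$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, one has $\ul I_i\subseteq\ul I_{i+1}\oplus\gamma\B^n$ for some $i\le M(\gamma)$.
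\item[(ii)] If $\ul I_i\subseteq\ul I_{i+1}\oplus\gamma\B^n$ and $|A|\gamma\le\varepsilon$, then $\ul I_i$ is an HCI set.
\item[(iii)] If $(A,B)$ is controllable and $\rho\ge nc\varepsilon$, with $c$ as in Lemma~\ref{lem:null}, then $\ul I^*_\rho\subseteq\ul I_i$ for all $i$.
\end{enumerate}
\end{theorem}

Part (i) contains the termination claim of~\cite[Theorem 4.9]{ZZC}, and part (iii) contains~\cite[Theorem 4.10]{ZZC}. In the example, part (ii) with $\gamma=4$ shows that $\ul I_0=D$ is an HCI set.

\section{Conclusion}\label{sec:concl}
For compact input and safe sets, the backward iteration converges to the maximal HCI set because its limit points form an HCI set. This observation removes the compactness induction from the classical proof. Termination of the two approximation schemes follows from counting cells, and the expansion-based scheme is sound for non-convex safe sets once its stopping rule and output are adjusted.

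\appendix
\section{Proof of Statements}
\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:inexact}}\label{app:main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Step 1.} We have $\ul I^*\subseteq\ul I_0$, and $\ul I^*\subseteq\ul I_i$ implies $\ul I^*\subseteq\ul K\cap\Pre(\ul I_i)\subseteq\ul I_{i+1}$. So $\ul I^*\subseteq\ul I_i$ for all $i$.

\emph{Step 2.} Let $\ul J$ be the set of limits of convergent sequences $\ul x_k\in\ul I_{i_k}$ with $i_k\to\infty$. Since $\ul K$ is closed, $\ul J\subseteq\ul K$. We show that $\ul J$ is an HCI set, and hence that $\ul J\subseteq\ul I^*$.

Let $(q,q',x)\in\ul J$ be the limit of $(q,q',x_k)\in\ul I_{i_k}$, where $1\le i_k\to\infty$. Choose $u_k\in U$ that steers $(q,q',x_k)$ into $\ul I_{i_k-1}$, and pass to a subsequence with $u_k\to u\in U$. Now take any $w\in W$. By~\eqref{eq:steer} and the finiteness of $Q$, some $q''$ satisfies
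\[
(q',q'',Ax_k+Bu_k+w)\in\ul I_{i_k-1}\quad\text{for infinitely many }k.
\]
The limit $(q',q'',Ax+Bu+w)$ of these points lies in $\ul J$ by definition. As $u$ does not depend on $w$, it steers $(q,q',x)$ into $\ul J$.

\emph{Step 3.} If the second inclusion in~\eqref{eq:sandwich} failed for infinitely many $i$, we could choose $\ul x_k\in\ul I_{i_k}\setminus(\ul I^*\oplus\varepsilon\B^n)$ with $i_k\to\infty$. Since $\ul K$ is compact, a subsequence converges, and its limit lies in $\ul J\subseteq\ul I^*$. Its terms therefore eventually lie in $\ul I^*\oplus\varepsilon\B^n$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:inexact}]
Steps 1 and 3 apply unchanged. In Step 2, before choosing $u_k$, replace $(q,q',x_k)$ by a point $(q,q',\tilde x_k)\in\Pre(\ul I_{i_k-1})$ with $|\tilde x_k-x_k|\le\eta_{i_k-1}$. Then $\tilde x_k\to x$, and the rest of the step is the same.
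\end{proof}

\subsection{Proof of Lemmas~\ref{lem:count} and~\ref{lem:null}, and Theorems~\ref{thm:con} and~\ref{thm:exp}}\label{app:approx}
The induction in Step 1 above uses no assumption. It shows that every HCI set of a triple is contained in every iterate of that triple.

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
Fix a cover of $\ul K$ by $M(\gamma)$ cells, and let $m_j$ count those that meet $\ul I_{jd}$. Since $M(\gamma)\ge m_0\ge m_1\ge\dots\ge0$, we have $m_j=m_{j+1}$ for some $j\le M(\gamma)$. Every cell of the cover that meets $\ul I_{jd}$ then meets $\ul I_{jd+d}$. Each cube has diameter $\gamma$ in the infinity norm, so $i=jd$ works.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:null}]
The controllability matrix has a right inverse. Hence there are matrices $F_0,\dots,F_{n-1}$ such that, for every $v$, the inputs $F_kv$ drive the undisturbed system from $v$ to $0$ in $n$ steps. The state at time $k$ has the form $G_kv$, where $G_0$ is the identity and $G_n=0$. Let $c$ be the largest of the norms $|F_k|$ and $|G_k|$. If $|v|\le\gamma$, then $G_kv\in\Nc_{n-k}$ successively for $k=n,n-1,\dots,0$.
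\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:con}]
Lemma~\ref{lem:count} gives the index $i$. Translating a point of $\ul K_{-\varepsilon_x}$ by a vector of any $\Nc_j$ gives a point of $\ul K$. In particular, $\ul R\subseteq\ul K$.

A point of $\ul R$ has the form $(q,q',x+v)$ with $(q,q',x)\in\ul I_{i+j}$, $v\in\Nc_j$, and $1\le j\le d$. Choose $u\in U-\varepsilon_u\B^m$ that steers $(q,q',x)$ into $\ul I_{i+j-1}$, and $u'\in\varepsilon_u\B^m$ with $Av+Bu'\in\Nc_{j-1}$. By linearity and~\eqref{eq:steer}, the input $u+u'\in U$ steers $(q,q',x+v)$ into $\ul I_{i+j-1}\oplus\Nc_{j-1}$. For $j\ge2$ this set is part of $\ul R$. For $j=1$ it equals $\ul I_i$, and
\[
\ul I_i\subseteq\ul I_{i+d}\oplus\gamma\B^n\subseteq\ul I_{i+d}\oplus\Nc_d\subseteq\ul R .
\]
Thus $\ul R$ is an HCI set.

If $\rho\ge\max\{\varepsilon_x,\varepsilon_u\}$, then $\ul I^*_\rho$ is an HCI set of $(\ul K_{-\varepsilon_x},U-\varepsilon_u\B^m,W)$. Hence $\ul I^*_\rho\subseteq\ul I_{i+1}\subseteq\ul R$, because $0\in\Nc_1$.
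\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
(i) This is Lemma~\ref{lem:count} with $d=1$.

(ii) Given $(q,q',x)\in\ul I_i$, choose $(q,q',\tilde x)\in\ul I_{i+1}$ with $|x-\tilde x|\le\gamma$. Some $u\in U$ steers the latter point into $\ul I_i$ against all disturbances in $W+\varepsilon\B^n$. Since $|A(x-\tilde x)|\le\varepsilon$,
\[
Ax+Bu+W\subseteq A\tilde x+Bu+W+\varepsilon\B^n .
\]
By~\eqref{eq:steer}, the same $u$ steers $(q,q',x)$ into $\ul I_i$ against all disturbances in $W$.

(iii) Take $\varepsilon_x=\varepsilon_u=\rho/n$, so that $\varepsilon\B^n\subseteq\Nc_n$ by Lemma~\ref{lem:null}. Put $V:=\Nc_1+\dots+\Nc_n$, so that $0\in V\subseteq\rho\B^n$. For $v\in V$, add up the inputs associated with its $n$ summands. This gives $u'\in\rho\B^m$ with $Av+Bu'\in\Nc_0+\dots+\Nc_{n-1}$, and therefore
\[
Av+Bu'+\varepsilon\B^n\subseteq V .
\]
Let $(q,q',x)\in\ul I^*_\rho$, and let $u\in U-\rho\B^m$ steer it into $\ul I^*_\rho$. All translates of points of $\ul I^*_\rho$ by vectors of $V$ lie in $\ul K$. By linearity and~\eqref{eq:steer}, the input $u+u'\in U$ thus steers $(q,q',x+v)$ into $\ul I^*_\rho\oplus V$ against all disturbances in $W+\varepsilon\B^n$. So $\ul I^*_\rho\oplus V$ is an HCI set of $(\ul K,U,W+\varepsilon\B^n)$. It contains $\ul I^*_\rho$ and is contained in every $\ul I_i$.
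\end{proof}

\end{document}
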